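\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[a4paper,margin=28mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\ball}{\mathbb B}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inr}{inr}
\DeclareMathOperator{\rob}{rob}
\DeclareMathOperator{\im}{im}

\title[Orders of semiregularity with acyclic fibres]
{Orders of Semiregularity of Smooth Mappings with Acyclic Fibres}
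\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the rates at which a smooth mapping can be open at a point
when its fibres in small balls are empty or acyclic. For a $C^\infty$
mapping of this kind, the radius covered by the ball of radius $t$ is
either flat or asymptotic to $ct^\alpha$, where $\alpha=1$ or $\alpha$ is
a rational number not smaller than $3$. Every such $\alpha$ is attained by
a polynomial homeomorphism of degree at most three. Without the condition
on the fibres, the finite orders are exactly $1$ and the real numbers not
smaller than $2$.

For a triangular target decomposition, anisotropic openness is compatible
with acyclic fibres if and only if all blocks of even order are zero. Thus
the hypotheses of a recent perturbation theorem of Roubal are never
satisfied at second order by a degenerate $C^2$ mapping. For single-valued
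mappings we give a weaker hypothesis which has the same conclusion and
admits second-order examples.
\end{abstract}

\maketitle

\section{Introduction}

If the derivative of a smooth mapping is surjective, the image of a ball of
radius $t$ contains a ball of comparable radius, and the fibres are locally
trivial. If the derivative loses rank, the covering slows down, although
the fibres may remain trivial, as they do for $x\mapsto x^3$. We ask which
covering rates are compatible with homologically trivial fibres.

Let $X=\R^n$ and $Y=\R^m$, with closed Euclidean unit balls $\ball_X$ and
$\ball_Y$. For a continuous germ $f:(X,0)\to(Y,0)$, put
\begin{equation}\label{eq:order}
\begin{aligned}
\omega_f(t)&:=\max\{r\ge0:\ r\ball_Y\subset f(t\ball_X)\},\\
\alpha(f)&:=\inf\{\alpha>0:\ \omega_f(t)\ge t^\alpha
\text{ for all small }t>0\},
\end{aligned}
\end{equation}
with $\inf\varnothing=+\infty$. We call $\alpha(f)$ the \emph{order} of
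$f$. When it is finite, its reciprocal is the supremum of the exponents $q$
for which $f$ is H\"older semiregular, that is,
\begin{equation}\label{eq:holder}
\dist\bigl(0,f^{-1}(y)\bigr)\le M\|y\|^q
\qquad(y\text{ near }0)
\end{equation}
with some $M>0$. The condition on the fibres is
\begin{equation}\label{eq:acyclic}
f^{-1}(y)\cap t\ball_X\ \text{ is empty or acyclic for all }y
\text{ and all small }t>0.
\end{equation}

The question comes from two results of Roubal \cite{Roubal}. Given a
decomposition $Y=Y_1\oplus\cdots\oplus Y_p$, the first gives conditions on
the derivatives of $f$ under which each block $Y_i$ is covered at the rate
$t^i$ \cite[Theorem~5.3]{Roubal}. The second shows that such a covering
survives perturbations, provided that \eqref{eq:acyclic} holds
\cite[Theorem~4.1]{Roubal}. Whether a degenerate smooth mapping can satisfy
the hypotheses of both is not examined there. It turns out that this
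depends on the parity of the blocks, and that \eqref{eq:acyclic} restricts
$\alpha(f)$ even when no decomposition is given.

\subsection*{Position with respect to known results on exponents and fibres}

Higher-order open mapping theorems, such as those of
\cite{Frankowska,Sussmann,Roubal}, bound $\omega_f$ from below.
Christopherson and Jafari \cite{CJ} call $\omega_f$ the openness profile
and use upper bounds for it to restrict stabilizing feedbacks. The upper
bounds obtained here come from the topology of the fibres, and can be a
full order smaller than those given by the growth of $f$.

Open semialgebraic mappings satisfy H\"older inverse estimates
\cite{LeePham}, and \L ojasiewicz exponents of analytic germs are rational
\cite{BochnakRisler}. For analytic $f$ the function $\omega_f$ is
subanalytic, so the rationality of a finite order is not new in that case.
Our rationality statement concerns $C^\infty$ mappings with possibly
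nonisolated zeros, and it is false without a hypothesis on the fibres. Its
proof uses the description of robust zeros by an extension problem, due to
Franek and Kr\v{c}\'al \cite{FK}.

For a local homeomorphism, $\alpha(f)$ is the \L ojasiewicz exponent in
$\|f(x)\|\ge c\|x\|^\alpha$. In this special case, the absence of orders
between $1$ and $3$ follows from the classical fact that an even mapping
has even degree, and we claim no novelty for it. For $n>m$ there is no such
degree. The substitute used below is in the spirit of Newman's theorem that
periodic transformations cannot have uniformly small orbits
\cite{Newman,Dress}. It may also be compared with A'Campo's theorem
\cite{ACampo}, by which the Milnor fibre of a holomorphic function at a
critical point is never acyclic. Over the reals, the obstruction found here
affects only even orders.

Triangular systems are a standard source of large \L ojasiewicz exponents;
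see \cite{Kollar}. For instance, the homeomorphism $(x^3,y^3-x^2)$ has
order $9/2$, and we use this device to pass from $\alpha$ to $3\alpha/2$.
The orders in $(3,9/2)$ are obtained by a different construction. We know
of no earlier determination of the exponents of smooth or polynomial
homeomorphisms.

The first main result is the following description of the finite orders of
$C^\infty$ germs, the dimensions being arbitrary:
\[
\begin{array}{ll}
\text{all germs:}&\{1\}\cup[2,\infty),\\[2pt]
\text{germs satisfying \eqref{eq:acyclic}:}&\{1\}\cup\bigl(\Q\cap[3,\infty)\bigr),\\[2pt]
\text{polynomial homeomorphisms of degree at most three:}
&\{1\}\cup\bigl(\Q\cap[3,\infty)\bigr).
\end{array}
\]
See Theorem~\ref{thm:spectrum} and Example~\ref{ex:irrational}. In
particular, under \eqref{eq:acyclic}, the fixed-base estimate
\eqref{eq:holder} with any $q>1/3$ forces $f'(0)$ to be surjective, and so
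improves to metric regularity around the point.

The second main result, Theorem~\ref{thm:blocks}, concerns triangular
decompositions. The hypotheses of the two theorems of \cite{Roubal} can
hold together if and only if
\[
Y_i=\{0\}\quad\text{for every even }i.
\]
This restricts the hypothesis of the perturbation theorem and does not
contradict its conclusion. Indeed, for single-valued mappings the
conclusion only requires the homology of the fibres to vanish up to degree
$m-2$, and this weaker condition is satisfied by some open quadratic
mappings.

Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:stability}
treats perturbations and rationality. Section~\ref{sec:parity} proves the
parity obstruction and its consequences. Section~\ref{sec:cubic} constructs
the homeomorphisms, and Section~\ref{sec:examples} tests the hypotheses on
examples.

\section{Topological and semialgebraic preliminaries}
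\label{sec:prelim}

\subsection{Acyclic fibres and covering radii}

Homology means reduced \v{C}ech homology with rational coefficients, as in
\cite{Roubal}. For $k\ge-1$, a compact metrizable space is
\emph{$k$-acyclic} if it is nonempty and its homology vanishes in degrees
$0,\ldots,k$. It is \emph{acyclic} if it is $k$-acyclic for every $k$.

\begin{definition}
A continuous germ $f:(X,0)\to(Y,0)$ has \emph{acyclic localized fibres} if
there is $r_0>0$ such that $f^{-1}(y)\cap t\ball_X$ is empty or acyclic for
all $y\in Y$ and $t\in(0,r_0]$. We define \emph{$k$-acyclic localized
fibres} in the same way.
\end{definition}

In \cite[Theorem~4.1]{Roubal} this is required only for $y$ near $0$. For
continuous $f$, the two requirements agree after $r_0$ is decreased.

\begin{theorem}[Vietoris--Begle]\label{thm:VB}
A continuous surjection of compact metrizable spaces with $k$-acyclic
fibres induces bijections in homology in degrees at most $k$, and a
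surjection in degree $k+1$.
\end{theorem}

This is the dual form of \cite[Theorem~6.9.15]{Spanier}.

For a continuous mapping $g:\ball_X\to Y$, let $\|g\|_\infty$ be its
supremum norm, and put
\begin{align*}
\inr(g)&:=\dist\bigl(0,Y\setminus g(\ball_X)\bigr),\\
\rob(g)&:=\inf\{\|h-g\|_\infty:\ h:\ball_X\to Y\setminus\{0\}
\text{ is continuous}\}.
\end{align*}
Thus $\omega_f(t)=\inr(f(t\,\cdot))$. The second quantity is the robustness
of the zero set studied in \cite{FK}. Directly from the definitions,
\begin{equation}\label{eq:rob}
|\rob(g)-\rob(\tilde g)|\le\|g-\tilde g\|_\infty
\quad\text{and}\quad
\rob(g)\le\inr(g).
\end{equation}
For the second inequality, take $h=g-y$ with $y\notin g(\ball_X)$.

\subsection{Semialgebraic families}

We use the following form of Hardt's theorem; see \cite{Hardt} and
\cite[Theorem~9.3.2]{BCR}.

\begin{theorem}[Hardt]\label{thm:Hardt}
Let $\Theta:S\to W$ be a continuous semialgebraic mapping and let
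$S'\subset S$ be semialgebraic. Then $W$ has a finite partition into
connected semialgebraic sets $W_l$ such that, over each $W_l$, the pair
$(S,S')$ is homeomorphic to the product of $W_l$ with a fixed pair, and
$\Theta$ corresponds to the projection onto $W_l$.
\end{theorem}

We also use several standard facts from \cite{BCR}. Compact semialgebraic
pairs are triangulable, and connected semialgebraic sets are path
connected. The number of components of the members of a semialgebraic
family is bounded. Finally, a semialgebraic function
$\psi:(0,1)\to[0,\infty)$ either vanishes near $0$ or satisfies
\begin{equation}\label{eq:puiseux}
\psi(t)=(c+o(1))t^\beta\quad\text{as}\quad t\downarrow0,
\qquad\text{with}\quad c>0,\ \beta\in\Q.
\end{equation}

\subsection{Triangular decompositions}

We recall the setting of \cite{Roubal}. Let $Y=Y_1\oplus\cdots\oplus Y_p$
with $Y_p\ne\{0\}$ and projections $P_i$. The qualitative properties
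considered below do not depend on the norm of $Y$, so we take the blocks to
be orthogonal. Put
\[
Q_p(s):=\{y\in Y:\ \|P_iy\|\le s^i,\ i=1,\ldots,p\}.
\]
These are symmetric convex sets, and $Q_p(s)+Q_p(s')\subset Q_p(s+s')$. The
germ $f$ is \emph{anisotropically open} with rate $a>0$ if
$Q_p(at)\subset f(t\ball_X)$ for all small $t>0$. A $C^p$ germ satisfies
the \emph{triangular condition} if
\begin{equation}\label{eq:triangular}
P_if^{(j)}(0)=0\qquad(1\le j<i\le p).
\end{equation}
In that case, Taylor's formula shows that
\begin{equation}\label{eq:model}
f_t(z):=\sum_{i=1}^pt^{-i}P_if(tz)
\ \longrightarrow\
\mathcal T_p(z):=\sum_{i=1}^p\frac1{i!}P_if^{(i)}(0)[z]^i
\end{equation}
uniformly on $\ball_X$ as $t\downarrow0$. By \cite[Theorem~5.3]{Roubal},
$f$ is anisotropically open if the graded model $\mathcal T_p$ has a
\emph{regular zero}, that is, a point $h$ at which $\mathcal T_p(h)=0$ and
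$\mathcal T_p'(h)$ is surjective.

\section{Perturbation stability and rationality}
\label{sec:stability}

The results of this section use only the homology of the fibres in degrees
at most $m-2$. For $m=2$ this means that the nonempty fibres are connected,
and for $m=1$ it is no restriction.

\begin{proposition}\label{prop:coincidence}
Let $g:\ball_X\to Y$ be continuous, and let $C\subset Y$ be a compact
convex neighborhood of $0$. Suppose that $g^{-1}(y)$ is $(m-2)$-acyclic for
every $y\in\partial C$. Then, for every continuous $e:\ball_X\to C$, there
is $z\in\ball_X$ with $g(z)=e(z)$.
\end{proposition}

\begin{proof}
By compactness, it suffices to treat $\lambda e$ for $\lambda\in(0,1)$. We
may therefore assume that $e$ takes values in the interior of $C$. Suppose
that $g-e$ has no zero. Let $A:=g^{-1}(\partial C)$, and let
$\varrho:Y\setminus\{0\}\to\partial C$ be the radial retraction. The
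mappings $\varrho\circ(g-se)|_A$, $s\in[0,1]$, are well defined. They join
$g|_A$ to a mapping which extends over $\ball_X$. Hence
$g|_A:A\to\partial C$ is null-homotopic. By Theorem~\ref{thm:VB}, however,
it is surjective in homology in degree $m-1$, where the homology of
$\partial C$ is $\Q$. This is a contradiction.
\end{proof}

\begin{corollary}\label{cor:stability}
Let $f$ have $(m-2)$-acyclic localized fibres.
\begin{enumerate}[label={\rm(\roman*)}]
\item We have $\omega_f(t)=\rob(f(t\,\cdot))$ for all small $t>0$.
\item Let $f$ be anisotropically open with rate $a$, let $\ell\in[0,a)$,
and let $\eta$ be continuous with $\eta(x)\in Q_p(\ell\|x\|)$ near $0$.
Then $f+\eta$ is anisotropically open with rate $a-\ell$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $g:=f(t\,\cdot)$. In (i), by \eqref{eq:rob}, we may assume that
$r:=\omega_f(t)>0$. If $\|h-g\|_\infty\le r$, then
Proposition~\ref{prop:coincidence}, with $C=r\ball_Y$ and $e=g-h$, gives a
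zero of $h$. Hence $\rob(g)\ge r$, and equality follows from
\eqref{eq:rob}. For (ii), let $y\in Q_p((a-\ell)t)$ and take $C=Q_p(at)$
and $e(z)=y-\eta(tz)$.
\end{proof}

Assertion (ii) is the conclusion of \cite[Theorem~4.1]{Roubal} for
continuous single-valued mappings, under a weaker hypothesis. Assertion (i)
will allow us to replace $f$ by a Taylor polynomial, whose own fibres need
not be acyclic.

\begin{lemma}\label{lem:semialgebraic}
The function $\rob$ is semialgebraic on the space $\mathcal P_N$ of
polynomial mappings $X\to Y$ of degree at most $N$.
\end{lemma}

\begin{proof}
For $(P,\varepsilon)\in W:=\mathcal P_N\times(0,\infty)$, let
\[
K_{P,\varepsilon}:=\{z\in\ball_X:\|P(z)\|\le\varepsilon\},
\qquad
A_{P,\varepsilon}:=\{z\in\ball_X:\|P(z)\|=\varepsilon\}.
\]
Let $W'$ be the set of pairs for which $P|_{A_{P,\varepsilon}}$ has a
continuous extension $K_{P,\varepsilon}\to Y\setminus\{0\}$. By
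\cite[Lemma~3.3]{FK}, we have $(P,\varepsilon)\in W'$ if and only if there
is a continuous $h:\ball_X\to Y\setminus\{0\}$ with
$\|h-P\|_\infty\le\varepsilon$. Thus
$\rob(P)=\inf\{\varepsilon:(P,\varepsilon)\in W'\}$, and it suffices to
show that $W'$ is semialgebraic.

Apply Theorem~\ref{thm:Hardt} to the family of pairs
$(K_{P,\varepsilon},A_{P,\varepsilon})$ over $W$. Along a path in one piece
$W_l$, these pairs are identified with a fixed triangulable pair $(K,A)$,
and the restrictions $P|_{A_{P,\varepsilon}}$ become a homotopy of mappings
$A\to Y\setminus\{0\}$. By the homotopy extension property, either all of
them extend over $K$ or none does. Hence $W'$ is a union of pieces.
\end{proof}

\begin{theorem}\label{thm:rational}
Let $N\ge1$, and let $f$ be of class $C^N$ with $(m-2)$-acyclic localized
fibres. Then either $\omega_f(t)=o(t^N)$, or
\[
\omega_f(t)=(c+o(1))t^\alpha
\quad\text{with}\quad c>0\quad\text{and}\quad\alpha\in\Q\cap[1,N].
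\]
Among such mappings, the alternative and the numbers $c,\alpha$ are
determined by the Taylor polynomial of degree $N$. Moreover, $\alpha$
belongs to a finite set which depends only on $n$, $m$, and $N$.
\end{theorem}

\begin{proof}
Let $P$ be the Taylor polynomial and put $\psi(t):=\rob(P(t\,\cdot))$. By
Corollary~\ref{cor:stability}(i) and \eqref{eq:rob},
\[
\omega_f(t)=\psi(t)+o(t^N).
\]
The function $\psi$ is semialgebraic by Lemma~\ref{lem:semialgebraic}. If
it satisfies \eqref{eq:puiseux} with $\beta\le N$, we obtain the second
alternative with $\alpha=\beta$; here $\alpha\ge1$ because $f$ is Lipschitz
near $0$. Otherwise $\omega_f(t)=o(t^N)$.

Since $\psi(t)$ is jointly semialgebraic in $(P,t)$, its graph is described
by sign conditions on boundedly many polynomials in $(t,\psi)$ of bounded
degree. The graph has empty interior, so it lies in the zero set of the
product of those polynomials which do not vanish identically. The degree of
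this product is at most some $D=D(n,m,N)$. Two of its monomials must have
the same order along \eqref{eq:puiseux}. Therefore $\beta$ is a quotient of
integers of modulus at most $D$.
\end{proof}

\section{A parity obstruction}
\label{sec:parity}

\subsection{Distance from symmetric polynomial models}

We now use the homology of the fibres in all degrees. No regularity beyond
continuity is required of $g$ in the next lemma, and the constant does not
depend on the coefficients of $T$.

\begin{lemma}\label{lem:parity}
For all $n$ and $d$ there is $\kappa>0$ with the following property. Let
$T:X\to Y$ be a polynomial mapping of degree at most $d$ with $T(0)=0$, let
$y_0\in Y$ and $0<r\le\|y_0\|$, and suppose that
\begin{equation}\label{eq:even}
\|T(-z)-y_0\|=\|T(z)-y_0\|\quad\text{for every}\quad z\in X.
\end{equation}
If $g:\ball_X\to Y$ is continuous and $g^{-1}(y)$ is acyclic for every
$y\in y_0+r\ball_Y$, then
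\[
r\le\kappa\|g-T\|_\infty.
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the space of real polynomials on $X$ of degree at most $2d$.
Apply Theorem~\ref{thm:Hardt} to
\[
\Pi\times\ball_X\longrightarrow\Pi\times\R,
\qquad(\varphi,z)\longmapsto(\varphi,\varphi(z)).
\]
The pieces meet each line $\{\varphi\}\times\R$ in a bounded number of
points and intervals. Hence there is $N_0=N_0(n,d)$ such that every
$\varphi\in\Pi$ has at most $N_0$ exceptional values, and
$\varphi|_{\ball_X}$ is a trivial fibration over each interval containing
none of them. If $[a,b]$ is such an interval, the trivialization gives a
deformation retraction of $\ball_X\cap\{\varphi\le b\}$ onto
$\ball_X\cap\{\varphi\le a\}$.

Put $\kappa:=3(N_0+1)$ and $\varepsilon:=\|g-T\|_\infty$, and suppose that
$r>\kappa\varepsilon$. Take $\varphi:=\|T-y_0\|^2$ and
\[
K_\rho:=\{z\in\ball_X:\ \|T(z)-y_0\|\le\rho\}.
\]
Some open interval $I\subset(0,r)$ of length greater than $3\varepsilon$
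contains no square root of an exceptional value. Choose $\rho\in I$ with
$\rho>\varepsilon$ and $\rho+2\varepsilon\in I$. Then
\begin{equation}\label{eq:sandwich}
\varnothing\ne g^{-1}(y_0)\subset K_\rho
\subset M:=g^{-1}\bigl(y_0+(\rho+\varepsilon)\ball_Y\bigr)
\subset K_{\rho+2\varepsilon}.
\end{equation}
The mapping $g$ sends $M$ onto a ball and has acyclic fibres there, so $M$
is acyclic by Theorem~\ref{thm:VB}. The inclusion
$K_\rho\subset K_{\rho+2\varepsilon}$ is a homotopy equivalence, and by
\eqref{eq:sandwich} it factors through $M$. Therefore $K_\rho$ is acyclic.

The set $K_\rho$ is compact and triangulable. By the Lefschetz theorem,
each of its continuous self-mappings has a fixed point. By \eqref{eq:even},
this applies to $z\mapsto-z$, and hence $0\in K_\rho$. This is impossible,
because $\|T(0)-y_0\|\ge r>\rho$.
\end{proof}

\begin{corollary}\label{cor:parity}
Let $T:X\to Y$ be a polynomial mapping of degree at most $d$ with $T(0)=0$.
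Suppose that $T(-z)=\sigma T(z)$ for all $z$, where $\sigma$ is an
orthogonal transformation of $Y$ with a nonzero fixed vector. If
$g:\ball_X\to Y$ is continuous and its fibres are empty or acyclic, then
\[
\inr(g)\le2\kappa\|g-T\|_\infty.
\]
\end{corollary}

\begin{proof}
Assume that $r:=\inr(g)/2>0$, and choose $y_0$ with $\sigma y_0=y_0$ and
$\|y_0\|=r$. Then \eqref{eq:even} holds and
$y_0+r\ball_Y\subset g(\ball_X)$. Apply Lemma~\ref{lem:parity}.
\end{proof}

\subsection{Admissible triangular decompositions}

\begin{theorem}\label{thm:blocks}
For a decomposition $Y=Y_1\oplus\cdots\oplus Y_p$, the following assertions
are equivalent:
\begin{enumerate}[label={\rm(\roman*)}]
\item some $C^p$ germ on a Euclidean space satisfies
\eqref{eq:triangular}, is anisotropically open, and has acyclic localized
fibres;
\item some polynomial mapping has these properties, and its graded model
has a regular zero;
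\item $Y_i=\{0\}$ for every even $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (ii) implies (i). Let $f$ be as in (i), and suppose that an even
block is nonzero. The orthogonal transformation $\sigma:=\sum_i(-1)^iP_i$
fixes this block, and $\mathcal T_p(-z)=\sigma\mathcal T_p(z)$. For small
$t$, the fibres of the mapping $f_t$ from \eqref{eq:model} on $\ball_X$ are
empty or acyclic. Corollary~\ref{cor:parity} gives
\[
\inr(f_t)\le2\kappa\|f_t-\mathcal T_p\|_\infty\longrightarrow0
\quad\text{as}\quad t\downarrow0.
\]
On the other hand, openness with rate $a$ means that $f_t(\ball_X)$
contains the fixed neighborhood $Q_p(a)$ of $0$. This contradiction proves
(iii).

Assume (iii). On $X:=\R\times Y$, define
\[
f(x):=\sum_{i\text{ odd}}\|x\|^{i-1}P_i\xi,
\qquad x=(s,\xi).
\]
Each $P_if$ is a homogeneous polynomial of degree $i$, so
\eqref{eq:triangular} holds and $f=\mathcal T_p$. At $h:=(1,0)$ we have
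$f(h)=0$ and $f'(h)(s,\xi)=\xi$. Thus $h$ is a regular zero.

The localized fibres over $0$ are segments. If $y\ne0$, a point $(s,\xi)$
of norm $R>0$ lies in $f^{-1}(y)$ exactly when
\[
\xi=\sum_iR^{1-i}P_iy
\quad\text{and}\quad
s^2=\vartheta(R):=R^2-\sum_iR^{2-2i}\|P_iy\|^2.
\]
The function $\vartheta$ is strictly increasing and has a unique zero
$R_*>0$. Hence $f^{-1}(y)\cap t\ball_X$ is empty for $t<R_*$ and is a point
for $t=R_*$. For $t>R_*$ it is the arc formed by the two branches
$s=\pm\vartheta(R)^{1/2}$, $R\in[R_*,t]$. Finally, $\vartheta(t)\ge0$
whenever $y\in Q_p(t/\sqrt p)$, so $f$ is anisotropically open. This proves
(ii).
\end{proof}

\subsection{The gap between the orders one and three}

No decomposition is given in this subsection. We use a Lyapunov--Schmidt
reduction which preserves the distance to the origin, so that it also
preserves the localized fibres.

Let $f$ be of class $C^2$ and suppose that $L:=f'(0)$ is not surjective.
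Put $E:=\ker L$ and $Z:=(\im L)^\perp$, with orthogonal projections
$\pi:X\to E$ and $P:Y\to Z$. The mapping
\[
x\longmapsto\bigl((I-P)f(x),\pi x\bigr)\in\im L\times E
\]
has an invertible derivative at $0$. Denote its local inverse by $\Xi$.

\begin{lemma}\label{lem:reduction}
There is a germ $\chi:(E,0)\to(X,0)$ such that
\[
\|\chi(v)\|=\|v\|,\qquad\chi(v)=v+O(\|v\|^2),
\]
and $\chi$ maps $t\ball_E$ homeomorphically onto $f^{-1}(Z)\cap t\ball_X$
for all small $t$. Consequently, $g:=f\circ\chi:(E,0)\to(Z,0)$ satisfies
$\omega_f(t)\le\omega_g(t)$ for small $t$, and $g$ has acyclic localized
fibres if $f$ does.
\end{lemma}

\begin{proof}
Near $0$, the set $f^{-1}(Z)$ consists of the points
$\Xi(0,v)=v+\eta(v)$, where $\eta:E\to E^\perp$ is of class $C^2$,
$\eta(0)=0$, and $\eta'(0)=0$. For a unit vector $e\in E$, the derivative
of $s\mapsto\|\Xi(0,se)\|^2=s^2+\|\eta(se)\|^2$ is $2s+O(s^3)$, uniformly
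in $e$. For small $v\ne0$ there is therefore exactly one $s\in(0,\|v\|]$
such that $\Xi(0,sv/\|v\|)$ has norm $\|v\|$. Call this point $\chi(v)$,
and put $\chi(0):=0$. Since $0\le\|v\|-s\le\|\eta(sv/\|v\|)\|$, we have
$\chi(v)=v+O(\|v\|^2)$.

The mapping $\chi$ is a bijection between the two stated compact sets. Its
inverse $x\mapsto\|x\|\pi x/\|\pi x\|$, extended by $0$ at the origin, is
continuous. Thus $\chi$ is a homeomorphism, and it identifies the localized
fibres of $g$ with those of $f$ over $Z$. The last assertions follow.
\end{proof}

\begin{theorem}\label{thm:gap}
Let $f$ be of class $C^2$ with acyclic localized fibres, and suppose that
$f'(0)$ is not surjective. Put
\[
R(t):=\max_{\|x\|\le t}
\bigl\|f(x)-f'(0)x-\tfrac12f''(0)[x]^2\bigr\|.
\]
Then there is $C>0$ such that
\[
\omega_f(t)\le C\bigl(t^3+R(t)\bigr)\quad\text{for all small}\quad t>0.
\]
In particular, $\omega_f(t)=o(t^2)$, and $\omega_f(t)=O(t^3)$ if $f$ is of
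class $C^3$.
\end{theorem}

\begin{proof}
Let $g$ be as in Lemma~\ref{lem:reduction}. If $E=\{0\}$, then
$\omega_g=0$ and there is nothing to prove. Otherwise put
$T(v):=\frac12Pf''(0)[v]^2$ for $v\in E$. Since $g=Pf\circ\chi$ and $PL=0$,
the properties of $\chi$ give
\[
\|g(v)-T(v)\|\le C_1\|v\|^3+R(\|v\|)
\]
near $0$. The polynomial $T$ is even. Corollary~\ref{cor:parity}, applied
on $\ball_E$ to $g(t\,\cdot)$ and $T(t\,\cdot)$ with $\sigma$ the identity
of $Z$, yields
\[
\omega_f(t)\le\omega_g(t)\le2\kappa\bigl(C_1t^3+R(t)\bigr).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:automatic}
Let $f$ have acyclic localized fibres and satisfy \eqref{eq:holder}. If $f$
is of class $C^2$ and $q\ge1/2$, or if $f$ is of class $C^3$ and $q>1/3$,
then $f'(0)$ is surjective.
\end{corollary}

\begin{proof}
Estimate \eqref{eq:holder} gives $\omega_f(t)\ge ct^{1/q}$ for some $c>0$
and all small $t$. Apply Theorem~\ref{thm:gap}.
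\end{proof}

Anisotropic openness with $p=2$ implies \eqref{eq:holder} with $q=1/2$,
whether or not the decomposition is triangular. Hence a $C^2$ mapping which
satisfies the hypotheses of \cite[Theorem~4.1]{Roubal} with $p=2$ is a
submersion at the base point.

\begin{proposition}\label{prop:corank-one}
Let $f$ be of class $C^\infty$ with acyclic localized fibres, and let
$\im f'(0)$ have codimension one. Then $\alpha(f)$ is an odd integer or
$+\infty$.
\end{proposition}

\begin{proof}
Identify $Z$ with $\R$ and put $\gamma(v):=Pf(\Xi(0,v))$, so that
$g=\gamma\circ\pi\circ\chi$. If the Taylor series of $\gamma$ is zero, then
$\alpha(f)=+\infty$. Otherwise, let $\gamma_d$ be its first nonzero
homogeneous term, of degree $d\ge2$. Then
$g_t:=t^{-d}g(t\,\cdot)\to\gamma_d$ uniformly on $\ball_E$. In particular,
$\omega_f(t)=O(t^d)$.

Suppose that $d$ is even. After a change of sign, $\gamma_d$ takes a value
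$3r>0$ on $\ball_E$. By connectedness, $g_t(\ball_E)\supset[0,2r]$ for
small $t$. Lemma~\ref{lem:parity} with $y_0=r$ gives
$r\le\kappa\|g_t-\gamma_d\|_\infty\to0$, a contradiction.

Thus $d$ is odd. Choose $e\in E$ with $\gamma_d(e)=2$. We have
$Pf(\Xi(y',v))=\gamma(v)+O(\|y'\|)$. Hence there is $c>0$ such that, for
small $s$ and $\|y'\|\le cs^d$, the function
$\lambda\mapsto Pf(\Xi(y',\lambda e))$ takes every value in $[-s^d,s^d]$ on
$[-s,s]$. The points involved have norm $O(s)$. It follows that
$\omega_f(t)\ge c't^d$ with some $c'>0$, and so $\alpha(f)=d$.
\end{proof}

\section{Cubic homeomorphisms of prescribed order}
\label{sec:cubic}

Theorem~\ref{thm:blocks} and Proposition~\ref{prop:corank-one} might
suggest that there are further gaps above $3$. We show that there are none.

We say that a homeomorphism $F$ of $\R^n$ with $F(0)=0$ has \emph{exact
order $\alpha$} if
\[
0<\limsup_{y\to0}\frac{\|F^{-1}(y)\|}{\|y\|^{1/\alpha}}<\infty.
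\]
The upper bound gives $\omega_F(t)\ge ct^\alpha$ for all small $t$. The
lower bound gives $\omega_F(t)\le Ct^\alpha$ along a sequence tending to
$0$. Hence $\alpha(F)=\alpha$.

\subsection{The orders between three and nine halves}

Fix integers $0\le j<k$. Let $e_1,\ldots,e_k$ be the standard basis of
$\C^k$, and put $e_0:=0$. For $u=(u_1,u_2)\in\R^2$, define a matrix $H(u)$
by
\[
H(u)e_a:=u_1e_{k+1-a}-u_2e_{k-a},\qquad a=1,\ldots,k.
\]
Its entries are real and depend only on the sum of the indices, so it is
symmetric. On $\R^2\times\C^k=\R^{2k+2}$, consider the cubic mapping
\begin{equation}\label{eq:F}
F_{k,j}(u,x):=
\bigl(\|u\|^2u,\ \|x\|^2x+\mathrm iH(u)x-u_2^2e_{k-j}\bigr).
\end{equation}
Without the term $\mathrm iH(u)x$, this mapping would have order $9/2$. The
added term is skew for the real inner product and so preserves injectivity.
It absorbs the forcing term $u_2^2e_{k-j}$, except in a thin region around
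the line $u_1=0$ whose width is controlled by $j$ and $k$.

\begin{proposition}\label{prop:construction}
The mapping $F_{k,j}$ is a homeomorphism of exact order
\[
\frac{3(3k-2j)}{2k-j}.
\]
\end{proposition}

\begin{proof}
Write $F:=F_{k,j}$, $H:=H(u)$, and $b:=u_2^2e_{k-j}$. Since
$\operatorname{Re}\langle\mathrm iH\xi,\xi\rangle=0$, we have
\begin{equation}\label{eq:coercive}
\|(\mu+\mathrm iH)\xi\|\ge\mu\|\xi\|
\qquad(\mu\ge0,\ \xi\in\C^k).
\end{equation}
For fixed $u$, the mapping $x\mapsto\|x\|^2x+\mathrm iHx$ is the sum of the
gradient of $\|x\|^4/4$ and a skew operator. It is continuous, strictly
monotone, and coercive, and therefore bijective. The mapping
$u\mapsto\|u\|^2u$ is also bijective. Hence $F$ is a continuous bijection,
and it is a homeomorphism by invariance of domain.

Put $\nu:=3k-2j$ and $\theta:=(2k-j)/\nu\in(0,1)$. The asserted order is
$3/\theta$, and
\begin{equation}\label{eq:exponents}
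1-\frac{k-j}\nu=\theta,\qquad
1+\frac k\nu=2\theta,\qquad
2+\frac j\nu=3\theta.
\end{equation}

We first show that, for $|u_2|\le1$, there is a decomposition
\begin{equation}\label{eq:decomposition}
b=Hv+b'
\quad\text{with}\quad
\|v\|\le k|u_2|^\theta
\quad\text{and}\quad
\|b'\|\le|u_2|^{3\theta}.
\end{equation}
This is trivial if $u_2=0$. Otherwise put $\delta:=u_1/u_2$, so that
$He_a=u_2(\delta e_{k+1-a}-e_{k-a})$. If $|\delta|\le|u_2|^{1/\nu}$, take
\[
v:=-u_2\sum_{a=1}^j\delta^{j-a}e_a,
\qquad b':=u_2^2\delta^je_k,
\]
where $\delta^0=1$. If $|\delta|>|u_2|^{1/\nu}$, take
\[
v:=u_2\sum_{a=j+1}^k\delta^{j-a}e_a,
\qquad b':=0.
\]
In both cases the sum defining $Hv$ telescopes to $b-b'$. In the first
case, $\|v\|\le k|u_2|$ and $\|b'\|\le|u_2|^{2+j/\nu}$. In the second,
$\|v\|\le k|u_2|^{1-(k-j)/\nu}$. Thus \eqref{eq:decomposition} follows from
\eqref{eq:exponents}.

Now let $s:=\|F(u,x)\|\le1$. Denote the second component of $F(u,x)$ by
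$w$, and put $\mu:=\|x\|^2$. Then $\|u\|\le s^{1/3}$, $\|w\|\le s$, and
\[
(\mu+\mathrm iH)(x+\mathrm iv)=b+w+\mathrm i\mu v-Hv
=b'+w+\mathrm i\mu v.
\]
By \eqref{eq:coercive} and \eqref{eq:decomposition},
\[
\|x\|^3\le2\|v\|\,\|x\|^2+\|b'\|+\|w\|
\le2ks^{\theta/3}\|x\|^2+2s^\theta.
\]
This forces $\|x\|\le4ks^{\theta/3}$. Consequently,
\[
\|F^{-1}(y)\|\le(4k+1)\|y\|^{\theta/3}
\quad\text{whenever}\quad\|y\|\le1.
\]

For the opposite estimate, let $\tau\in(0,1)$, $\delta:=\tau^{1/\nu}$, and
$u:=(\tau\delta,\tau)$. Put $y:=(\|u\|^2u,0)$ and write $F^{-1}(y)=(u,x)$.
The vector $\zeta:=\sum_{a=1}^k\delta^{k-a}e_a$ satisfies
\[
\|\zeta\|\le\sqrt k,\qquad
H\zeta=\tau\delta^ke_k=\tau^{2\theta}e_k,\qquad
\langle b,\zeta\rangle=\tau^2\delta^j=\tau^{3\theta}.
\]
Pairing the equation $\|x\|^2x+\mathrm iHx=b$ with $\zeta$ and using the
symmetry of $H$, we obtain
\[
\tau^{3\theta}\le\sqrt k\,\|x\|^3+\tau^{2\theta}\|x\|.
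\]
Hence $\|x\|\ge c\tau^\theta$, where $c>0$ depends only on $k$. Since
$0<\|y\|\le2^{3/2}\tau^3$, the quotient
$\|F^{-1}(y)\|/\|y\|^{\theta/3}$ stays away from zero as
$\tau\downarrow0$.
\end{proof}

\subsection{The set of orders}

\begin{theorem}\label{thm:spectrum}
For $\alpha\in(0,\infty)$, the following assertions are equivalent:
\begin{enumerate}[label={\rm(\roman*)}]
\item $\alpha$ is the order of a $C^\infty$ germ between Euclidean spaces
with acyclic localized fibres;
\item $\alpha$ is the exact order of a polynomial homeomorphism of some
$\R^n$ of degree at most three;
\item $\alpha=1$, or $\alpha$ is rational and $\alpha\ge3$.
\end{enumerate}
Every germ as in {\rm(i)} satisfies $\omega_f(t)=(c+o(1))t^\alpha$ with
some $c>0$.
\end{theorem}

\begin{proof}
The fibres of a homeomorphism are points, so (ii) implies (i). Let $f$ be
as in (i). Theorem~\ref{thm:rational}, with any $N>\alpha$, gives the
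asymptotic formula and the rationality of $\alpha$. If $f'(0)$ is
surjective, then $\alpha=1$. Otherwise $\alpha\ge3$ by
Theorem~\ref{thm:gap}. This proves (iii).

Assume (iii). The mappings $x$ and $x^3$ have exact orders $1$ and $3$. For
a rational $\alpha\in(3,9/2]$, choose integers $j,k$ with
\[
\frac jk=\frac{9-2\alpha}{6-\alpha}\in[0,1).
\]
By Proposition~\ref{prop:construction}, $F_{k,j}$ has exact order $\alpha$.
Finally, let $F$ be a cubic homeomorphism of exact order $\beta\ge3$, and
put
\[
G(\xi,z):=\bigl(F(\xi),\ z^3-\|\xi\|^2\bigr),\qquad z\in\R.
\]
This is a cubic homeomorphism with inverse
\[
G^{-1}(y,y')=\Bigl(F^{-1}(y),\ \bigl(y'+\|F^{-1}(y)\|^2\bigr)^{1/3}\Bigr).
\]
The formula shows that $G$ has exact order $3\beta/2$; the lower bound is
attained with $y'=0$. The intervals $(3/2)^l\cdot(3,9/2]$, $l=0,1,\ldots$,
cover $(3,\infty)$, which proves (ii).
\end{proof}

\begin{remark}[Dependence on the dimension]
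The dimension in the construction tends to infinity as $\alpha\downarrow3$.
This cannot be avoided. By Theorem~\ref{thm:rational}, for fixed $n$ and
$m$ only finitely many orders occur in any bounded interval.
\end{remark}

\section{Examples}
\label{sec:examples}

\subsection{Weaker conditions on the fibres}

The first example shows that rationality depends on the fibres. The second
shows that the partial acyclicity which yields rationality does not yield
the gap.

\begin{example}[Irrational orders]\label{ex:irrational}
Let $\gamma>1$ be real, and put $s_l:=2^{-\gamma^l}$, so that
$s_{l+1}=s_l^\gamma$. Choose a $C^\infty$ function
$\varphi:\R\to[0,\infty)$ whose zero set is $\{0\}\cup\{s_l^2:l\ge0\}$.
Define $f:\C\times\C\times\R\to\C\times\R$ by
\[
f(z,w,\lambda):=
\Bigl(\bigl(\lambda+\mathrm i\varphi(|z|^2)\bigr)z,\
\operatorname{Re}(z\bar w)\Bigr).
\]
For small $t$, let $s(t)$ be the largest $s_l$ not exceeding $t$.

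If $f(z,w,\lambda)=(0,y')$ with $y'\ne0$, then $z\ne0$ and
$\varphi(|z|^2)=0$. Hence $\omega_f(t)\le ts(t)$. Conversely, let
$\|(y,y')\|\le ts(t)$. Choose $z$ with $|z|=s(t)$ such that $y$ is a
nonnegative multiple of $z$, and put $\lambda:=|y|/|z|$ and
$w:=y'z/|z|^2$. This gives a preimage of $(y,y')$ of norm at most $2t$.
Thus
\[
\omega_f(t)\le ts(t)\le\omega_f(2t).
\]
We have $s(t)\ge t^\gamma$ for all small $t$, while $s(t)\le(2t)^\gamma$ at
the points $t=s_l/2$. Therefore $\alpha(f)=1+\gamma$.

The complex square has order $2$. A $C^2$ germ with a nonsurjective
derivative has order at least $2$, because its component orthogonal to
$\im f'(0)$ is $O(\|x\|^2)$. Hence the finite orders of arbitrary
$C^\infty$ germs form the set $\{1\}\cup[2,\infty)$.
\end{example}

\begin{example}[Second order with $(m-2)$-acyclic fibres]
Let $X:=\R^m\times\R^{m\times m}$, with the Frobenius norm on matrices, and
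let $f(v,M):=Mv$. The localized fibres over $0$ are star-shaped. For
$y\ne0$, the equation $Mv=y$ means that
\[
v\ne0\quad\text{and}\quad
M=\frac{yv^{\mathsf T}}{\|v\|^2}+M',\qquad M'v=0,
\]
and the two summands are orthogonal. Shrinking $M'$ to zero retracts the
localized fibre onto a copy of
\[
\{v\ne0:\ \|v\|^2+\|y\|^2/\|v\|^2\le t^2\}.
\]
This set is empty if $\|y\|>t^2/2$, and has the homotopy type of $S^{m-1}$
otherwise. Thus $\omega_f(t)=t^2/2$, and Corollary~\ref{cor:stability}(ii)
applies with $p=2$ and $Y_2=Y$, in every target dimension.
\end{example}

\subsection{Even orders and quadratic terms}

\begin{example}[A homeomorphism of order four]
For $k=2$ and $j=1$, formula \eqref{eq:F} becomes
\[
(u,x)\longmapsto
\bigl(\|u\|^2u,\ \|x\|^2x_1+\mathrm i(u_1x_2-u_2x_1)-u_2^2,\
\|x\|^2x_2+\mathrm iu_1x_1\bigr).
\]
This is a homeomorphism of $\R^6$ of exact order $4$. It is anisotropically
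open for the decomposition with the single block $Y_4=Y$. Hence the
triangular condition cannot be omitted from Theorem~\ref{thm:blocks}, even
when the even order is the optimal one.
\end{example}

\begin{example}[Order three with a nonzero second derivative]
The mapping
\[
(s,x)\longmapsto\bigl(s^3,(|x|^2+\mathrm is)x\bigr)
\]
is a homeomorphism of $\R\times\C$, by the argument used for $F_{k,j}$. Its
norm is at least $\max\{|s|^3,|x|^3\}$, with equality when $x=0$, so its
order is $3$. Its first derivative vanishes at $0$, and its second
derivative does not. Thus the bound of Theorem~\ref{thm:gap} can be
attained in the presence of a quadratic term.
\end{example}

\subsection{Smoothness and single-valuedness}

\begin{example}[The remainder in Theorem~\ref{thm:gap}]
For $\beta\in(0,1)$, the functions $x|x|^{1+\beta}$ and
$x|x|/\log(1/|x|)$ are increasing and of class $C^2$ near $0$. Both satisfy
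$\omega_f(t)=R(t)$. So the term $R(t)$ is needed, and the exponent $1/2$ in
Corollary~\ref{cor:automatic} cannot be lowered for $C^2$ mappings. The
function $x|x|$ has a Lipschitz derivative and order $2$.
\end{example}

\begin{example}[A generalized equation of order two]
Let $G(x):=-x^2+[0,\infty)$ for $x\ge0$, and let $G(x):=\varnothing$ for
$x<0$. This is the sum of a polynomial and a closed convex process. Its
inverse fibres are intervals, and $G([-t,t])=[-t^2,\infty)$. A set-valued
term can therefore remove the obstruction by breaking the symmetry
$x\mapsto-x$. This agrees with the second-order inclusion with contractible
correction fibres in \cite[Section~8]{Roubal}.
\end{example}

\section{Conclusions and outlook}

Acyclicity of the localized fibres acts on a smooth mapping in two ways.
Its part in degrees at most $m-2$ makes the covering radius stable under
perturbations, and this forces a finite order to be rational. Full
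acyclicity excludes the even blocks of a triangular covering and all orders
strictly between $1$ and $3$. There is no further restriction on the order
when the dimension is free, even for cubic homeomorphisms.

We have not determined the orders which occur in a fixed corank greater
than one, or whether the degree $m-2$ in Corollary~\ref{cor:stability} is
optimal. All estimates above keep the base point fixed. It remains to find
the optimal exponents which can occur in the two-point inequality
$\|f(x)-f(x')\|\ge c\|x-x'\|^\alpha$ for smooth homeomorphisms. They cannot
lie in $(1,3)$, by Theorem~\ref{thm:gap}, but
Proposition~\ref{prop:construction} does not show that values in $(3,9/2)$
occur.

\end{document}
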